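# Power-aware replica placement in tree networks: an approximation scheme in near-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how fast the minimum power of a replica placement in a tree can be approximated, when requests may be split among servers and are subject to no distance limit. For $n$ nodes and identical servers with $K$ speeds, we give a deterministic $(1+\varepsilon)$-approximation that exceeds no capacity and uses $\tilde O(K+n/\varepsilon^2)$ arithmetic operations. More generally, each server and each direction of each link may have its own finite list of modes, with arbitrary nonnegative powers. The bound is then $\tilde O(N+(n+m)/\varepsilon^2)$, for $N$ server modes and $m$ link modes in total. In this general model, the term $n/\varepsilon^2$ cannot be improved by a polynomial factor unless the $(\min,+)$-convolution conjecture fails. The algorithms follow from a theorem on dynamic programming: every expression built from nonnegative nondecreasing step functions by convolutions, sums, minima and thresholds has an approximation scheme that is near-linear in its size, whatever its depth. This also gives near-linear schemes for splittable capacitated facility location on trees, for fixed-charge flow in two-terminal series-parallel networks, and for the discrete time-cost tradeoff problem on series-parallel orders.

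**Keywords:** replica placement; tree network; power minimization; approximation scheme; dynamic programming; near-linear time.

## 1. Introduction

In this paper, we consider the placement of replicas in a tree network, with the total power as the objective. Clients issue requests at known rates, and any internal node may host a server. A server runs at one of finitely many speeds, which bounds the number of requests it can process and determines its power. Under the *Multiple* policy, the requests of one client may be shared among several of its ancestors.

Aupy, Benoit, Journault and Robert [1] introduced this problem and proved it NP-complete. Their best heuristics come within about 20% of the optimum in simulations. They asked for provable guarantees, and suggested that one might have to start with special cases such as binary trees. The underlying question is whether large networks can be optimized both quickly and with a guarantee.

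A guarantee alone is not hard to obtain. One can round all powers to multiples of $\varepsilon\,\mathrm{OPT}/n$ and run a dynamic program from the leaves to the root. This gives a fully polynomial-time approximation scheme (FPTAS), but it builds $n$ tables with $n/\varepsilon$ entries each. Smaller tables seem ruled out, because a rounding error is made at every node and these errors add up along the tree. The same obstacle appears in many approximation schemes based on dynamic programming.

The main contribution of this paper is a way around this obstacle. We obtain a $(1+\varepsilon)$-approximation on arbitrary trees with $\tilde O(K+n/\varepsilon^2)$ operations, where $K$ is the number of speeds. Throughout, $\tilde O$ hides factors polylogarithmic in the input size and in $1/\varepsilon$. Speeds and requests are never rounded, so all capacities hold exactly. The algorithm needs neither identical servers nor a convex power function. It also handles links that consume power, have limited bandwidth and carry requests in both directions. For this general model, a second contribution is a lower bound that matches the term $n/\varepsilon^2$, assuming the $(\min,+)$-convolution conjecture.

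The method applies to every expression that combines nonnegative nondecreasing step functions by convolution, addition, minimum and thresholds. The idea is to store a function very accurately near the places where a threshold has recently cut it, and coarsely elsewhere. Away from these places, many steps of the dynamic program can be performed together. Each rounding error is then charged to a small part of the optimal solution, instead of its whole cost.

We proceed as follows. Section 2 discusses earlier work, and Section 3 defines the problems. Section 4 proves the lower bounds and writes replica placement as an expression. Section 5 presents and analyzes the approximation scheme. Section 6 applies it to replica placement and to three other problems, and Section 7 concludes.

## 2. Related work

For identical servers in a tree, the number of replicas can be minimized in polynomial time under the *Multiple* policy [2]. Power minimization is NP-complete under both the *Closest* policy [3] and the *Multiple* policy [1]. The only guarantee in [1] assumes that the servers are already placed, and its ratio depends on the gaps between speeds. Bidirectional links were considered in [4]. With distance constraints, which we do not treat, approximation algorithms for the number of replicas appear in [5, 6].

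When the tree is a path, our general model is capacitated lot-sizing with monotone costs. FPTASs for that problem were given in [7, 8, 9], and Halman et al. [10] developed a framework for monotone dynamic programs. There are also approximation schemes for capacitated facility location with Monge costs [11], for buy-at-bulk facility location on trees [12], and for flow improvement in series-parallel networks [13]. These schemes divide the allowed error among the stages of a dynamic program. This leads to at least quadratic time, even for the $O(n^2\log n+n^2/\varepsilon)$ scheme of Gens and Levner for job sequencing with deadlines [14]. We know of no published scheme that is subquadratic in $n$ for the problems of Section 6.

The knapsack problem is better understood. Convolution is associative, so items can be merged along a balanced tree with only logarithmically many roundings, as in Chan's algorithm [15]. The best schemes take time $\tilde O(n+1/\varepsilon^2)$ [16, 17], which is conditionally optimal [18, 19]. This rebalancing is not available to us, because thresholds do not commute with convolution.

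We use several known tools: balanced merging [15], geometric sampling of monotone functions [10], the binary-counter schedule of Bentley and Saxe [20], and heavy paths [21]. Our lower bound adapts the encoding of convolution by knapsack items from [18, 19]. The new ingredient is the treatment of thresholds in Sections 5.2 and 5.3.

## 3. Framework

We describe the network, then the power model, and finally the optimization problems. Table 1 collects the notation. All data are rational, and running times count arithmetic operations and comparisons.

| Symbol | Meaning |
|---|---|
| $n$ | Number of nodes of the tree or expression |
| $r_j$, $w_j$ | Requests issued and processed at node $j$ |
| $x_j$ | Net number of requests entering the subtree of $j$ |
| $N$ | Total number of server modes, or of options |
| $m$ | Total number of link modes |
| $F_E(x)$ | Minimum cost of expression $E$ for target $x$ |
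| $\mathcal G$, $G$ | Grid of costs and its size |

*Table 1: Main notation.*

### 3.1. Replica placement

We are given a rooted tree with $n$ nodes, clients included. Node $j$ issues $r_j\ge0$ requests. A solution gives each node a load $w_j\ge 0$, with $\sum_j w_j=\sum_j r_j$. Let

$$x_j=\sum_{i\text{ in the subtree of }j}(w_i-r_i).$$

If $x_j>0$, then $x_j$ requests travel down the link above $j$. If $x_j<0$, then $-x_j$ requests travel up. No assignment with these loads has less traffic on any link. An assignment with exactly this traffic is found in linear time, by matching pending requests with unused load from the leaves upward.

### 3.2. Power consumption model

A *mode* is a pair made of a capacity and a power, both nonnegative. Each node, and each direction of each link, has a finite list of modes that contains $(0,0)$. A link mode may have infinite capacity.

Let $\mathcal P_j(w)$ be the smallest power of a mode of node $j$ with capacity at least $w$, or $\infty$ if there is none. Define $\mathcal P_j^\downarrow$ and $\mathcal P_j^\uparrow$ in the same way for the two directions of the link above $j$. The total power is

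$$\sum_j \mathcal P_j(w_j)+\sum_{j\ne\text{root}}\Big(\mathcal P_j^\downarrow(\max(x_j,0))+\mathcal P_j^\uparrow(\max(-x_j,0))\Big).$$

### 3.3. Optimization problems

The GENERAL problem is to minimize the total power. The DISCRETE problem of [1] is the following special case. Each internal node has the modes $(s_k,\mathcal P_{\text{static}}+s_k^3)$ for $1\le k\le K$, and each upward link has the mode $(\infty,0)$. There are no other modes apart from $(0,0)$.

Both reduce to a third problem. A *menu* is a finite set of *options* $(p,q)$, where the *size* $p$ has any sign and the *cost* $q$ is nonnegative.

**Definition 1.** An *expression* is a rooted tree whose nodes are of the six types below. In a *realization* for a target $x$, the root receives $x$, and each node that receives a value $y$ acts as follows.

- A *leaf* has a menu. It picks an option $(p,q)$ with $p\ge y$ and pays $q$.
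- A *convolution* sends values $y_1,y_2$ with $y_1+y_2=y$ to its two children.
- A *sum* sends $y$ to both of its children.
- A *choice* sends $y$ to one of its two children.
- An *upper threshold* $(\theta,a)$ sends $y$ to its only child, and pays $a$ if $y>\theta$.
- A *lower threshold* $(\theta,a)$ sends some $y'\ge y$ to its only child, and pays $a$ if $y'<\theta$.

Here $a\in[0,\infty]$. The cost of a realization is the total paid, and $F_E(x)$ is the minimum cost for the expression $E$.

Thus a leaf is a nondecreasing step function, and the three binary types compute the $(\min,+)$-convolution, the pointwise sum and the pointwise minimum. The EXPRESSION problem is to find a cheapest realization, given $E$ and $x$.

## 4. Complexity results

We first show what cannot be expected from an approximation scheme (Section 4.1). We then reduce GENERAL to EXPRESSION (Section 4.2).

### 4.1. Lower bounds

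Consider integer sequences of length $M$ with entries in $[-W,W]$. The $(\min,+)$-convolution conjecture states that, for every $\delta>0$, their convolution cannot be computed in time $O(M^{2-\delta}\operatorname{polylog}W)$. Cygan et al. [18] show that the same then holds for the following task: given three such sequences $a,b,c$, indexed from $0$, decide whether $a_i+b_j>c_{i+j}$ for some $i,j$ with $i+j<M$. We call such a pair a *violation*.

**Theorem 1.** *Fix $\beta,\delta>0$. Under the $(\min,+)$-convolution conjecture, no algorithm computes a $(1+\varepsilon)$-approximation for GENERAL in time $O((n/\varepsilon^2)^{1-\delta})$. This holds even when $1/\varepsilon=\Theta(n^\beta)$, each server has $O(1/\varepsilon)$ modes, and each link direction has at most two modes.*

*Proof.* Let $k=\lceil M^{2\beta/(1+2\beta)}\rceil$ and assume $W\ge1$. For indices $i\ge M$, put $a_i=b_i=0$ and $c_i=2W$. This creates no violation. Let $Z=5W$ and $B=4kZ$.

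The root issues $R=3B+(2k-1)Z+1$ requests, and no other node issues any. For each pair $u,v$ of multiples of $k$ in $[0,M)$, the root has a child, reached by a downward link with mode $(\infty,2k)$. This child has three leaves, reached by free downward links of infinite capacity. Only the leaves have nonzero server modes, namely

$$
\begin{aligned}
&(B+iZ+a_{u+i},\ i) &&\text{for }0\le i<k &&\text{at the first leaf,}\\
&(B+jZ+b_{v+j},\ j) &&\text{for }0\le j<k &&\text{at the second leaf,}\\
&(B+lZ-c_{u+v+2k-1-l},\ l) &&\text{for }0\le l<2k &&\text{at the third leaf.}
\end{aligned}
$$

Consider a solution of power at most $4k-1$. It uses only one child of the root. Every capacity of a server is below $3B/2$, so the solution uses all three leaves of this child, with $i+j+l\le 2k-1$. Their total capacity is

$$3B+(i+j+l)Z+\big(a_{u+i}+b_{v+j}-c_{u+v+2k-1-l}\big).$$

The last term is at most $4W<Z$. Hence the capacity reaches $R$ exactly when $i+j+l=2k-1$ and $(u+i,v+j)$ is a violation. Conversely, every violation gives a solution of power $4k-1$.

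Powers are integers, so $\varepsilon=1/(4k)$ suffices to detect a violation. We have $n=\Theta(M^2/k^2)$, hence $1/\varepsilon=\Theta(n^\beta)$ and $n/\varepsilon^2=\Theta(M^2)$. The instance is built in time $O(M^2/k)$, which is subquadratic by a polynomial factor. □

The next observation is the usual hardness argument for fixed-charge transportation. It explains why we keep to trees when requests arise at many nodes.

**Proposition 1.** *If the tree is replaced by a series-parallel graph in which requests may be routed freely, then GENERAL has no FPTAS unless P = NP.*

*Proof.* Take an instance $a_1,\dots,a_k>0$ of 2-Partition with sum $2S$. Create two servers of capacity $S$ and power $0$. Client $i$ issues $a_i$ requests, and has a link of infinite capacity and power $1$ to each server. The optimum is $k$ if a partition exists, and at least $k+1$ otherwise. □

### 4.2. Formulation as an expression

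**Theorem 2.** *An instance of GENERAL can be turned, in near-linear time, into an expression $E$ with $O(n+m)$ nodes, $N$ options and no sum node, such that the minimum power is $F_E(0)$. Every realization for $0$ yields, in linear time, a solution whose power is at most its cost.*

*Proof.* After sorting its modes, the power function of a link direction can be written as $z\mapsto\sum_i a_i\mathbf 1[z>\theta_i]$. Here $\theta_i\ge0$ and $a_i\in[0,\infty]$, and there is at most one term per mode.

We define $E_j$ from the leaves upward. Take a leaf with an option $(s-r_j,q)$ for each mode $(s,q)$ of node $j$, and convolve it with the expressions of the children of $j$. Above this, place a lower threshold $(-\theta_i,a_i)$ for each term of $\mathcal P_j^\uparrow$. Above these, place an upper threshold $(\theta_i,a_i)$ for each term of $\mathcal P_j^\downarrow$. The root has no thresholds, and $E=E_{\text{root}}$.

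A solution gives a realization of equal cost: pass $x_j$ unchanged through the thresholds of $E_j$, and send $w_j-r_j$ to its leaf.

Conversely, take a realization for $0$. Let $u_j$ be the value received by $E_j$, and $v_j\ge u_j$ the value just below its thresholds. Let $z_j$ be the point of $[u_j,v_j]$ nearest to $0$.

- If $z_j>0$, then $z_j=u_j$, and the upper thresholds pay $\mathcal P_j^\downarrow(z_j)$.
- If $z_j<0$, then $z_j=v_j$. Each lower threshold forwards at most $v_j$, so together they pay at least $\mathcal P_j^\uparrow(-z_j)$.

If $s_j$ is the capacity of the mode picked at $j$, then

$$z_j\le s_j-r_j+\sum_{i\text{ child of }j}z_i .$$

We view $z$ as a flow in which node $j$ produces $s_j$, consumes $r_j$ and discards a nonnegative excess. Decompose this flow into paths, and delete the paths that end in a discard. What remains is a solution with $0\le w_j\le s_j$ and with each $x_j$ between $0$ and $z_j$. Its power is at most the cost of the realization.

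To find such a solution in linear time, compute upward the interval of attainable values of each $x_j$, and then choose the values downward. □

## 5. Approximation scheme

This section proves the main result.

**Theorem 3.** *Let $E$ be an expression with $n$ nodes, of which $n_+$ are sums, and with $N$ options. Given $x$ and $\varepsilon\in(0,1]$, a deterministic algorithm finds a realization of cost at most $(1+\varepsilon)F_E(x)$, or reports that $F_E(x)=\infty$, in time*

$$\tilde O\big(N+n/\varepsilon^2+n_+/\varepsilon^3\big).$$

### 5.1. General principles

We first make the costs small integers. We then solve the problem for expressions shaped like a path, which is the core of the proof. Finally, we decompose an arbitrary expression into such paths.

**Scaling.** Fix $\tau\ge0$ and forbid every single payment above $\tau$. The targets that a node can realize then form a set $(-\infty,x^*]$, where $x^*=-\infty$ is allowed. The values $x^*$ are computed upward:

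- A leaf takes its largest allowed size.
- A convolution adds the values of its children, a sum takes their minimum, and a choice takes their maximum.
- An upper threshold with $a>\tau$ replaces $x^*$ by $\min(x^*,\theta)$.
- A lower threshold with $a>\tau$ replaces $x^*$ by $-\infty$ if $x^*<\theta$.

A binary search among $0$ and the finite costs finds the smallest $\tau$ for which $x$ is realizable. If there is none, then $F_E(x)=\infty$. If $\tau=0$, the values $x^*$ give a realization of cost $0$. Otherwise $\tau\le F_E(x)\le n\tau$.

Let $\mu=\varepsilon\tau/(3n)$, and let $U$ be the smallest power of two that is at least $8n^2/\varepsilon$. Replace each option cost or threshold payment $q$ by $\min(\lceil q/\mu\rceil,U+1)$. The new optimum is at most $F_E(x)/\mu+n\le U/2$. A $(1+\varepsilon/3)$-approximation for the new costs therefore pays no capped amount, and its original cost is at most

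$$(1+\varepsilon/3)\big(F_E(x)+n\mu\big)\le(1+\varepsilon/3)^2F_E(x)\le(1+\varepsilon)F_E(x).$$

From now on, all costs are integers in $[0,U+1]$.

**Parameters.** Let $H=1+\lfloor\log_2 n\rfloor$ and $L=1+\lceil\log_2(n(U+2))\rceil$. Let $\eta$ be the largest power of $1/2$ that is at most $\varepsilon/(20LH)$. Put

$$\alpha=(1+\eta)^L,\qquad \lambda=\frac{\alpha^2}{2-\alpha},\qquad \kappa=(\alpha-1)\lambda,\qquad \gamma=(1+\eta)\lambda .$$

Note that $\lambda=\alpha^2+\kappa$. Since $\eta L\le1/20$, we have $\alpha\le e^{\eta L}<2$ and $1/(2-\alpha)\le e^{2\eta L}$. Hence

$$\gamma^H\le e^{5\eta LH}\le e^{\varepsilon/4}\le 1+\varepsilon/3. \tag{1}$$

The *grid* $\mathcal G$ consists of the integers in $[0,U]$ with at most $1+\log_2(1/\eta)$ significant binary digits. Its size is $G=O(\eta^{-1}\log U)=\tilde O(1/\varepsilon)$. For an integer $d\in[0,U]$, let $\mathrm{up}(d)$ and $\mathrm{down}(d)$ be $d$ rounded up and down to the grid. Then $\mathrm{up}(d)\le(1+\eta)d$ and $\mathrm{down}(d)\ge(1-\eta)d$. For $d>U$, put $\mathrm{up}(d)=\infty$.

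**Definition 2.** A *$\varphi$-summary* of $E$ is a menu with at most $G$ options, with costs in $\mathcal G$, such that:

- (S1) for each option $(p,q)$ and each $x\le p$, there is a realization for $x$ of cost at most $q$;
- (S2) whenever $\varphi F_E(x)\le U$, some option has $p\ge x$ and $q\le\varphi F_E(x)$.

**Chains.** A *chain* is an expression without sums in which every binary node has a leaf as a child. We read it upward as a sequence of steps $1,\dots,T$. A convolution with a leaf is a *menu step*, and a choice with a leaf is a *restart step*. Thresholds are *upper steps* or *lower steps*. The bottom leaf is step $1$, and counts as a restart step.

**Proposition 2.** *For a chain with $T\le 2^{L-1}$ steps and $N$ options, Algorithm 1 computes a $\gamma$-summary in time $\tilde O(N+TG^2)$. A realization as in (S1) can be built within the same time.*

Here is the intuition. A threshold at $\theta$ splits the partial solutions at one cost $c$, namely the cost of reaching $\theta$. A partial solution whose cost is at distance $d$ from $c$ is treated in the same way however it schedules purchases of total cost much less than $d$. Such purchases can be grouped across the threshold. We therefore sample partial solutions with spacing $\eta d$ at distance $d$ from $c$. When the optimal solution needs such a sample, it spends about $d$ shortly before or after the threshold, and this spending pays for the error.

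### 5.2. The algorithm for chains

**Selections.** For $b\le t$, a *selection* $\sigma$ on $(b,t]$ picks one option in each menu step of this interval. Its size and cost are the sums over these options.

Fix a complete binary tree with leaves $1,\dots,2^{L-1}$. Give leaf $i$ the value $\mathrm{up}(q)$ if $\sigma$ picks an option of cost $q$ at step $i$, and $0$ otherwise. Give each internal node the value $\mathrm{up}(q_1+q_2)$, where $q_1,q_2$ are the values of its children. The *rounded cost* $\hat q(\sigma)$ is the value of the root. It has three properties:

- $\mathrm{cost}(\sigma)\le\hat q(\sigma)$;
- $\hat q(\sigma)\le\alpha\,\mathrm{cost}(\sigma)$ whenever the right-hand side is at most $U$;
- restricting $\sigma$ to a shorter interval does not increase $\hat q(\sigma)$.

For $q\in\mathcal G$, let $S_{b,t}(q)$ be the largest size of a selection on $(b,t]$ with rounded cost at most $q$, or $-\infty$ if there is none. In particular, $S_{b,b}(q)=0$.

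This table can be computed exactly. The table of a node of the binary tree is obtained from those of its children by

$$S(q)=\max\{S_1(q_1)+S_2(q_2):\ q_1,q_2\in\mathcal G,\ q_1+q_2\le q\}. \tag{2}$$

We precompute, for each node, the table in which all of its steps take part. Nodes disjoint from $(b,t]$ have the zero table, and only $O(L)$ nodes overlap $(b,t]$ partially. Hence each table $S_{b,t}$ takes time $\tilde O(G^2)$.

**Checkpoints and lanes.** In round $b$, the algorithm creates *checkpoint* $b$. This is a list of *seeds* $g=(x,\ell)$, each meaning that the first $b$ steps can realize $x$ at cost at most $\ell$.

For each seed $g$ and each *budget* $q\in\mathcal G$, there is a *lane* $(g,q)$. At time $t\ge b$, it has

- a *label* $\ell_t(g,q)$, which is initially $\ell$ and changes only at thresholds;
- a *position* $x+S_{b,t}(q)$;
- a *price* $\ell_t(g,q)+q$.

A threshold does not change positions. Let $2^{\nu(t)}$ be the largest power of two dividing $t$.

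**Algorithm 1: Procedure CHAIN**

```
 1  for t = 1, ..., T do
 2      if step t is an upper step (θ, a) then
            add a to the label of each stored lane with position > θ
 3      if step t is a lower step (θ, a) then
            replace the label ℓ of each stored lane
            by max(ℓ, min(ℓ + a, c_{t-1}))
 4      the offers of round t are the pairs (position, price) of the
            stored lanes and, if step t is a restart step, its options;
        let X_t(ℓ) be the largest position of an offer of price ≤ ℓ
            (−∞ if there is none)
 5      if step t+1 is a threshold (θ, a) then
            c_t ← least price of an offer with position ≥ θ (∞ if none)
        else c_t ← ∞
 6      M_t ← {0} ∪ {c_i : t − 2^ν(t) < i ≤ t and c_i ≤ U}
 7      create checkpoint t, with a seed (X_t(ℓ), ℓ) for each ℓ = c ± q
            such that c ∈ M_t, q ∈ 𝒢 and X_t(ℓ) > −∞
 8      if step t+1 is an upper step (θ, a) and c_t ≤ U then
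            add the seed (θ, c_t) to checkpoint t
 9      discard the checkpoints b with t − 2^ν(t) < b < t
10  return the seeds of checkpoint T whose second coordinate is in 𝒢
```

For every seed $(x,\ell)$ of checkpoint $t$, some offer of round $t$ has position at least $x$ and price at most $\ell$. We record one such offer as the *witness* of the seed. We also record an offer attaining each finite $c_t$. Discarding a checkpoint removes its lanes from later rounds, but we keep its seeds and witnesses.

### 5.3. Analysis

**Lemma 1.** *The seeds of a checkpoint can be ordered so that both coordinates are nondecreasing. The label $\ell_t(g,q)$ is nondecreasing in $t$, in $q$, and in $g$ for this order. Algorithm 1 runs in time $\tilde O(N+TG^2)$.*

*Proof.* The function $X_t$ is nondecreasing. The extra seed $(\theta,c_t)$ fits in the order, because $X_t(\ell)<\theta$ exactly when $\ell<c_t$.

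Positions are nondecreasing in $g$ and in $q$. Hence, if line 2 increases the label of a lane, it also increases those of the lanes with a later seed or a larger budget. Line 3 applies the same nondecreasing map to all labels. Neither line decreases a label. The monotonicity claims follow by induction.

After round $t$, the stored checkpoints are $t$, $t-2^{\nu(t)}$, and so on, clearing one bit at a time. There are at most $L$ of them, so their tables $S_{b,t}$ take time $\tilde O(G^2)$ per round.

For each checkpoint and each budget, keep the labels in a segment tree with range addition and range assignment. Line 2 is an addition on a suffix. Line 3 is an addition on a prefix and an assignment on the next range. All these ranges are found by binary search. Likewise, $c_t$ or one value $X_t(\ell)$ is found by one binary search per checkpoint and budget, and one in the sorted restart menu. This takes time $\tilde O(G)$.

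The total number of seeds is $O\big(G\sum_t 2^{\nu(t)}\big)=O(GTL)$. Each needs one value of $X_t$ and $G$ initial labels, which gives the bound. □

Line 3 may leave a label unchanged although the position of its lane is below $\theta$. The next proof shows why this is safe: another partial solution reaches $\theta$ at no greater cost, and can be used instead.

**Lemma 2.** *The returned menu satisfies (S1), and the realization can be built in time $\tilde O(TG^2)$.*

*Proof.* We walk down the chain with a current step $t$, a value $y$ that this step receives, and an allowance $R$. We hold a lane $(g,q)$, with $g=(x,\ell)$ in a checkpoint $b\le t$, and a selection $\sigma$ on $(b,t]$, such that

$$\hat q(\sigma)\le q,\qquad y\le x+\mathrm{size}(\sigma),\qquad \ell_t(g,q)+\mathrm{cost}(\sigma)\le R. \tag{3}$$

At step $t$, we may *switch* to any offer of round $t$ with position at least $y$ and price at most $R$. If the offer is a lane, a selection attaining its position satisfies (3). If it is a restart option, we pick that option and stop within the allowance.

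We start at $t=T$, with $y$ the target and $R$ the cost of the given option, and switch to the witness of that option. Whenever $t=b$, we switch to the witness of $g$. If $t>b$, we move to step $t-1$ as follows.

- *Menu step.* Pick the option of $\sigma$ and remove it from $\sigma$. Subtract its size from $y$ and its cost from $R$.
- *Restart step.* Send $y$ down the chain.
- *Upper step.* If $y\le\theta$, nothing is paid. If $y>\theta$, then the position of the lane exceeds $\theta$ by (3), so its label rose by $a$. Pay $a$ and subtract it from $R$.
- *Lower step.* If $y\ge\theta$, forward $y$ and pay nothing. If $y<\theta$ and $c_{t-1}\le R$, forward $\theta$, pay nothing, and switch to the offer attaining $c_{t-1}$. In the remaining case, $\ell_t(g,q)\le R<c_{t-1}$, so line 3 raised the label by exactly $a$. Forward $y$, pay $a$ and subtract it from $R$.

Each move preserves (3), so the total paid is at most the initial allowance.

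There are $O(T)$ moves and switches. After a switch, we recompute $S_{b,t}$ and unfold (2) from right to left, only as far as the options are needed. Each move or switch visits $O(L)$ nodes of the binary tree, and takes time $\tilde O(G^2)$. □

It remains to prove (S2). A seed may be rounded again each time its checkpoint is discarded. To reserve a margin for these later roundings, define $\rho_t$ and $\rho'_t$ by

$$1+\rho_t=(1+\eta)^{L-1-\nu(t)},\qquad 1+\rho'_t=(1+\eta)(1+\rho_t).$$

Then $0\le\rho_t\le\rho'_t\le\alpha-1$, and $\rho'_t\le\rho_b$ whenever $\nu(b)<\nu(t)$.

**Lemma 3.** *Let $c\in M_t$, let $y$ be a real number, and let $z\in[0,U]$ be an integer with $X_t(z)\ge y$. Then checkpoint $t$ has a seed $(X_t(\ell'),\ell')$ with $X_t(\ell')\ge y$ and*

$$\ell'+\rho_t|\ell'-c|\le z+\rho'_t|z-c|.$$

*Moreover, $\ell'<c$ if and only if $z<c$.*

*Proof.* Let $d=|z-c|$. If $z\ge c$, take $\ell'=c+\mathrm{up}(d)$. The left-hand side is then $c+(1+\rho_t)\,\mathrm{up}(d)\le z+\rho_t'd$.

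If $z<c$, take $\ell'=c-\mathrm{down}(d)$, which is smaller than $c$ because $d\ge1$. The left-hand side is at most $z+\eta d+\rho_td\le z+\rho'_td$.

In both cases $\ell'\ge z$, so $X_t(\ell')\ge y$. □

**Lemma 4.** *The returned menu satisfies (S2) with $\varphi=\gamma$.*

*Proof.* Fix a target and an optimal realization for it, of cost $C$ with $\gamma C\le U$. This realization picks an option in exactly one restart step $s$. For $s\le t\le T$, let $y_t$ be the value received by step $t$, and $C_t$ the amount paid in steps $s,\dots,t$.

For $s\le b\le t$, let $\sigma_{b,t}$ be its selection on $(b,t]$, and let $q_{b,t}=\hat q(\sigma_{b,t})$. Let $A_{b,t}$ be the amount it pays at the thresholds in $(b,t]$. Then

$$y_t\le y_b+\mathrm{size}(\sigma_{b,t}),\qquad A_{b,t}+q_{b,t}\le\alpha(C_t-C_b). \tag{4}$$

For $s\le t\le e\le T$, define

$$B(t,e)=\alpha^2C_t+\kappa C_e .$$

We have $B(t,t)=\lambda C_t\le B(t,e)\le\lambda C_e\le U$. The index $e$ is a horizon. It lets us borrow against the spending of the realization up to step $e$.

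A seed $g=(x,\ell)$ of a checkpoint $b\in[s,t]$ *tracks* $(t,e)$ if

- (T1) $x\ge y_b$;
- (T2) $\ell_t(g,q_{b,e})\le\ell+A_{b,t}$;
- (T3) $\ell+\rho_b|\ell-c|\le B(b,e)$ for some $c\in M_b$.

Suppose that $g$ tracks $(t,e)$, and that either $b=t$ or checkpoint $b$ is stored at line 4 of round $t$. Put $z=\ell+A_{b,t}+q_{b,t}$. Then

$$X_t(z)\ge y_t,\qquad 0\le z-\ell\le\alpha(C_t-C_b),\qquad z\le B(t,e). \tag{5}$$

If $b=t$, the first inequality holds because of the witness of $g$. If $b<t$, the lane $(g,q_{b,t})$ has position at least $y_t$, by (T1) and (4). Its price is at most $z$, by (T2), Lemma 1 and $q_{b,t}\le q_{b,e}$. The other inequalities of (5) follow from (4) and (T3).

We prove by induction on $t\ge s$ that, *at the end of round $t$, for every $e\ge t$, some stored seed tracks $(t,e)$.*

For $t=s$, the restart option gives $X_s(C_s)\ge y_s$. Apply Lemma 3 with $z=C_s$ and $c=0$. The resulting seed tracks every $(s,e)$, because $\alpha C_s\le B(s,e)$.

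For the induction step, fix $e\ge t+1$. Let $g=(x,\ell)$, in a stored checkpoint $b$, track $(t,e)$. We first find a seed that tracks $(t+1,e)$ once step $t+1$ has been applied. We then deal with the discarding of checkpoints.

**Applying step $t+1$.** Conditions (T1) and (T3) do not depend on $t$. A threshold raises a label by at most $a$. Hence $g$ tracks $(t+1,e)$, unless step $t+1$ is a threshold at which the realization does not pay, while the label of $(g,q_{b,e})$ rises. There are two such cases.

*Case 1: a lower step $(\theta,a)$.* The realization does not pay, so $y_t\ge\theta$. With $z$ as in (5), this gives $c_t\le z\le U$, and thus $c_t\in M_t$. The label rises, so $\ell\le\ell_t(g,q_{b,e})<c_t$.

Apply Lemma 3 to $z$ and $y_t$, with $c=c_t$. The new seed satisfies (T1). It has $\ell'\ge c_t$, so step $t+1$ leaves its labels unchanged, which gives (T2). Condition (T3) follows from

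$$z+\rho'_t(z-c_t)\le\ell+\alpha(z-\ell)\le B(b,e)+\alpha^2(C_t-C_b)=B(t,e).$$

*Case 2: an upper step $(\theta,a)$.* Here $y_t\le\theta$, and the position of $(g,q_{b,e})$ exceeds $\theta$. If $b<t$, this lane is an offer of round $t$. If $b=t$, the witness of $g$ has a position at least as large and a price at most as large. In both cases, (T2), (T3) and (4) give

$$c_t\le\ell+A_{b,t}+q_{b,e}\le B(b,e)+\alpha(C_e-C_b)\le\lambda C_e. \tag{6}$$

In particular, $c_t\in M_t$.

If $c_t\le\lambda C_t$, we use the seed $(\theta,c_t)$ of line 8. It satisfies (T1) because $y_t\le\theta$, and (T3) with $c=c_t$. Its lanes have position $\theta$, so their labels do not rise, and (T2) holds.

If $c_t>\lambda C_t$, we use the induction hypothesis for the pair $(t,t)$. By (5), it gives an integer $z\le\lambda C_t<c_t$ with $X_t(z)\ge y_t$. Apply Lemma 3 with $c=c_t$. The new seed satisfies (T1). It has $\ell'<c_t$, so its position is below $\theta$ and its labels do not rise, which gives (T2). Condition (T3) follows from (6):

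$$z+\rho'_t(c_t-z)\le(2-\alpha)z+(\alpha-1)c_t\le(2-\alpha)\lambda C_t+(\alpha-1)\lambda C_e=B(t,e).$$

**Discarding checkpoints.** Write $t'=t+1$. We now have a seed that tracks $(t',e)$ and is stored at line 4 of round $t'$. Denote it again by $(x,\ell)$, its checkpoint by $b$, and its element of $M_b$ in (T3) by $c$.

Suppose that line 9 discards checkpoint $b$. Then $\nu(b)<\nu(t')$ and $(b-2^{\nu(b)},b]\subseteq(t'-2^{\nu(t')},t']$. Hence $\rho'_{t'}\le\rho_b$ and $c\in M_{t'}$. Take $z$ from (5) at time $t'$, and apply Lemma 3 with the same $c$. Since

$$z+\rho'_{t'}|z-c|\le\ell+\rho_b|\ell-c|+\alpha(z-\ell)\le B(b,e)+\alpha^2(C_{t'}-C_b)=B(t',e),$$

the resulting seed of checkpoint $t'$ tracks $(t',e)$. This completes the induction.

Finally, (5) for $(T,T)$ gives $z\le\lambda C$ with $X_T(z)\ge y_T$. Since $0\in M_T$, the returned menu has an option of cost $\mathrm{up}(z)\le\gamma C$ and size at least $y_T$. □

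Lemmas 1, 2 and 4 prove Proposition 2.

### 5.4. From chains to expressions

*Proof of Theorem 3.* At each internal node, call *heavy* one child with a largest subtree, and call the other child, if any, *light*. The heavy children partition the expression into paths. Any path from the root to a leaf meets at most $H$ of them.

We process these paths from the bottom up, computing a summary for the top node of each. For one path, replace every light child by a leaf holding its summary. The result is a chain, except for its sum nodes.

Consider a sum whose summary has the undominated options $(p_1,q_1),\dots,(p_k,q_k)$, in increasing order. Replace it by

- a menu step with the single option $(0,q_1)$;
- upper steps $(p_i,\,q_{i+1}-q_i)$ for $i<k$;
- an upper step $(p_k,\,U+1)$.

For a value $y\le p_k$, these steps together pay the cost of the cheapest option of size at least $y$. For $y>p_k$, they pay more than $U$. If the summary is empty, use an empty menu step instead. The chain has at most $n(G+1)\le n(U+2)\le2^{L-1}$ steps, so Proposition 2 applies.

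Suppose that the light children have $\varphi$-summaries. We claim that the output is a $\gamma\varphi$-summary for the top of the path.

For (S1), take a realization of the chain given by Lemma 2. Its cost is at most $U$, so it designates an option in each summary that it uses. Expanding these options by (S1) does not increase the cost.

For (S2), take an optimal realization of cost $C$, with $\gamma\varphi C\le U$. It spends at most $C$ in each light child, so (S2) applies to each of them. The chain therefore has a realization of cost at most $\varphi C$, and Proposition 2 loses a further factor $\gamma$.

By induction, the root gets a $\gamma^H$-summary. The scaled optimum is at most $U/2$, so (1) gives a $(1+\varepsilon/3)$-approximation, as required in Section 5.1. We recover the realization from the top down, applying Lemma 2 at most once per path.

The chains have at most $n+n_+G$ steps and $O(N+nG)$ options in total. The running time is thus $\tilde O(N+(n+n_+G)G^2)$, with $G=\tilde O(1/\varepsilon)$. □

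## 6. Applications

We start with replica placement. In all the statements below, $\varepsilon\in(0,1]$, and infeasible instances are detected.

**Theorem 4.** *GENERAL has a deterministic $(1+\varepsilon)$-approximation that respects all capacities and runs in time $\tilde O(N+(n+m)/\varepsilon^2)$. For DISCRETE, the time is $\tilde O(K+n/\varepsilon^2)$.*

*Proof.* The first claim combines Theorems 2 and 3, with $n_+=0$.

For DISCRETE, we have $m=O(n)$, and the menus of the internal nodes are translates of one list of $K+1$ options. We sort and scale this list only once. After that, the algorithm only asks a menu for its largest option within a given cost, which takes one binary search in the shared list. □

On the instances of Theorem 1, we have $N=O(n/\varepsilon)$ and $m=O(n)$. The running time is then $\tilde O(n/\varepsilon^2)$, which matches the conditional lower bound.

**Corollary 1.** *Each of the following problems has a deterministic $(1+\varepsilon)$-approximation within the stated time.*

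1. *Facility location on a tree with $n$ nodes, with hard integer capacities and splittable integer demands of total $R\ge2$, minimizing opening costs plus demand times distance: $\tilde O(n\varepsilon^{-3}\log R)$.*
2. *Fixed-charge flow in a two-terminal series-parallel network with $n$ arcs and $N$ (capacity, cost) options, minimizing the cost of carrying a given flow between the terminals: $\tilde O(N+n/\varepsilon^3)$.*
3. *The discrete time-cost tradeoff problem [22] on a series-parallel order with $n$ jobs and $N$ (duration, cost) options, minimizing the cost of meeting a given deadline: $\tilde O(N+n/\varepsilon^3)$.*

*Costs are nonnegative, and in items 2 and 3 the series-parallel decomposition is given.*

*Proof.* For item 1, a facility is a server mode. Once the open facilities are fixed, the problem is a transportation problem, so some optimal solution has integer traffic on every link. Choose $O(\varepsilon^{-1}\log R)$ integers, so that every integer in $[1,R]$ can be rounded up to one of them within a factor $1+\varepsilon/3$. Give both directions of a link of length $d$ the modes $(z,dz)$, for $z$ among these integers. This never underestimates a cost, and it raises the optimum by a factor of at most $1+\varepsilon/3$. Apply Theorem 4 with accuracy $\varepsilon/3$.

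For item 2, each arc is a leaf. Capacities add in a parallel composition, which is therefore a convolution. Both parts of a series composition must carry the whole flow, so it is a sum. The target is the required flow, and Theorem 3 applies.

For item 3, an option of duration $d$ has size $-d$, and the target is minus the deadline. A series composition is then a convolution, and a parallel composition is a sum. Theorem 3 applies again. □

## 7. Conclusion

In this paper, we have shown that power-aware replica placement in trees, with split requests and no distance limits, can be solved to any fixed accuracy in near-linear time. This supplies, for arbitrary trees, the approximation guarantee sought in [1]. The guarantee comes from a new algorithm, and we have not analyzed the heuristics of that paper. The algorithm extends to heterogeneous servers and to bidirectional links that consume power, and in that model the term $n/\varepsilon^2$ is conditionally optimal. Behind these results is a general fact: for the expressions of Definition 1, controlling the accumulation of rounding errors costs only a polylogarithmic factor in $n$.

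Several questions remain. Theorem 1 uses heterogeneous servers and downward links, so DISCRETE itself may admit a better dependence on $\varepsilon$. We do not know whether the factor $\varepsilon^{-3}$ is needed for sum nodes. Finally, we have not optimized the logarithmic factors or implemented the scheme, and its practical performance is still to be evaluated.
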